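# A short proof of the posterior representation for hierarchical shot-noise Cox processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference under the hierarchical shot-noise Cox process (HSNCP) prior rests on a representation of the group-specific random measures given a sample. Carminati, Beraha, Camerlenghi and Guglielmi obtained it through Palm calculus and Laplace functionals. We give an elementary proof. The sample is replaced by Poisson numbers of tickets, each bearing the name of one observation. Observing a given two-level partition then amounts to finding exactly one Poisson point in each of finitely many disjoint sets. The probability of such an event, computed once at each level of the hierarchy, gives the marginal law and the posterior together. The argument uses only the restriction and marking properties of Poisson processes. The prior correlation and the predictive weights follow as corollaries.

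**Keywords:** partial exchangeability; normalized random measures; Poissonization; posterior representation.

## 1 Introduction

Hierarchical priors for grouped data usually link the groups by giving their mixing measures the same atoms, as in the hierarchical Dirichlet process (Teh et al., 2006). The HSNCP of Carminati, Beraha, Camerlenghi and Guglielmi (2025), henceforth CBCG, instead scatters the atoms of all groups around common random centers. Their main result, Theorem 3.3, describes the posterior of the random measures and underlies their sampler. It is proved jointly with the marginal law of the sample, their Theorem 3.2.

The proof in CBCG computes a Laplace functional weighted by the likelihood. It applies a higher-order Campbell–Little–Mecke formula to the child processes, expands a product of integrals against the mother process as a sum over partitions, and applies the formula again. The posterior is then identified by factoring a ratio of two such expressions into three Laplace transforms. We know of no other proof for this model. Among related results, James, Lijoi and Prünster (2009) treat one normalized completely random measure, using the auxiliary gamma variable that also appears below. Beraha et al. (2023) study a single-group shot-noise Cox prior through Palm distributions, and Catalano and Del Sole (2025) treat the hierarchy with exactly shared atoms.

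The work closest to ours in method concerns count data. Broderick, Wilson and Jordan (2018, Theorem 3.1) derive the posterior of a completely random measure by thinning its atoms according to their counts. For two-level hierarchies with shared atoms and Poisson observations, Pandey and Dukkipati (2016) obtain the marginal law. James, Lee and Pandey (2025) obtain the posterior in that setting, by thinning at both levels and describing the observed part through compound Poisson sums with zero-truncated counts. The separation of observed from unobserved atoms is taken from this literature. The link between the gamma variable and Poisson sampling is also classical, since that variable is the arrival time of the last observation.

What we add is to Poissonize each observation separately, under its own name, and to attach to each center its whole family of atoms as a single mark. Different occupied atoms then carry different names, and so do different occupied centers. We therefore only need the probability that a Poisson process has no point, or one point, in a set. No Palm formula, moment expansion, Laplace functional or combinatorial count is required.

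Section 2 recalls the model, Section 3 states the results, and Section 4 comments on the argument. The proofs are in Appendix A.

## 2 The normalized HSNCP

### 2.1 Background on Poisson processes

Write $\mathrm{PP}(\alpha)$ for the law of a Poisson process with $\sigma$-finite mean measure $\alpha$. We use two textbook facts about $\Phi\sim\mathrm{PP}(\alpha)$ (Last and Penrose, 2017, Theorems 5.2 and 5.6).

* **Restriction.** The restrictions of $\Phi$ to disjoint measurable sets $A_i$ are independent, with laws $\mathrm{PP}(\alpha|_{A_i})$.
* **Marking.** If the points $z$ of $\Phi$ independently receive marks from a probability kernel $K(z,\cdot)$, the marked points form a Poisson process with mean measure $\alpha(dz)K(z,dw)$.

For $\Phi\sim\mathrm{PP}(\alpha)$ on $\mathbb R_+\times\mathbb X$, the law of the completely random measure $\sum_{(s,x)\in\Phi}s\delta_x$ is denoted by $\mathrm{CRM}(\alpha)$.

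### 2.2 The prior

Let $\mathbb X$ and $\Theta$ be Polish spaces and $G_0$ a probability measure on $\Theta$. Let $k(x,\tau)$ be a jointly measurable family of probability densities in $x$, with respect to an atomless $\sigma$-finite measure $dx$ on $\mathbb X$. Let $\rho_0,\rho_1,\dots,\rho_g$ be Lévy densities on $\mathbb R_+=(0,\infty)$ such that

$$
\int\rho_\ell(s)\,ds=\infty,\qquad \int\min\{1,s\}\rho_\ell(s)\,ds<\infty . \tag{1}
$$

We borrow the restaurant vocabulary of CBCG. A *table* is a triple $(\ell,s,x)$, made of a group $\ell\in\{1,\dots,g\}$, a weight and a location. Let $Q_{\gamma,\tau}$ be the law of the Poisson process of tables whose mean measure on group $\ell$ is $\gamma\rho_\ell(s)\,ds\,k(x,\tau)\,dx$. Mark each point $(\gamma,\tau)$ of the mother process $\Lambda\sim\mathrm{PP}(\rho_0(\gamma)\,d\gamma\,G_0(d\tau))$ with a family of tables $N\sim Q_{\gamma,\tau}$, and call $(\gamma,\tau,N)$ a *room*. The rooms form a Poisson process $\Pi$ with mean measure

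$$
\nu(d\gamma,d\tau,dN)=\rho_0(\gamma)\,d\gamma\;G_0(d\tau)\;Q_{\gamma,\tau}(dN). \tag{2}
$$

Let $\tilde\mu_\ell$ be the sum of $s\delta_x$ over the tables of group $\ell$ in all rooms. By superposition, given $\Lambda$ the $\tilde\mu_\ell$ are independent CRMs with intensities $\rho_\ell(s)\,ds\sum_{(\gamma,\tau)\in\Lambda}\gamma k(x,\tau)\,dx$. This is the definition of

$$
(\tilde\mu_1,\dots,\tilde\mu_g)\sim\mathrm{HSNCP}\big((\rho_1,\dots,\rho_g),\rho_0,G_0,k\big).
$$

By (1), $M_\ell=\tilde\mu_\ell(\mathbb X)$ is almost surely positive and finite, and we set $\tilde p_\ell=\tilde\mu_\ell/M_\ell$. Rooms, and the tables within a room, can be enumerated measurably by decreasing weight. The theorems of CBCG concern the case $\rho_1=\dots=\rho_g$.

### 2.3 The sample and its clustering

Group $\ell$ has $n_\ell\ge1$ *customers*, named $(\ell,1),\dots,(\ell,n_\ell)$. Given $\Pi$, each customer $(\ell,i)$ independently chooses a table $\sigma(\ell,i)$ of group $\ell$, with probability proportional to its weight. The location $X_{\ell i}$ of this table is a draw from $\tilde p_\ell$. Given $(\Pi,\sigma)$, let $U_1,\dots,U_g$ be independent, with $U_\ell$ gamma distributed with shape $n_\ell$ and rate $M_\ell$.

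A *block* $B$ is the set of customers at an occupied table. Its group is denoted by $\ell(B)$ and the location of its table by $X_B^*$. Collecting the blocks by room gives the *seating plan* $\mathcal P$. Its possible values are written $\pi=\{\pi_1,\dots,\pi_J\}$, where each $\pi_j$ is the set of blocks in one occupied room, numbered in order of first appearance.

Since $dx$ is atomless, different tables almost surely have different locations, so the blocks are the classes of ties in the sample $\boldsymbol X$. Hence $(\mathcal P,\boldsymbol X^*)$ carries the same information as the pair $(\boldsymbol X,\boldsymbol T)$ of CBCG. In their notation, the $h$-th block of group $\ell$ has size $\xi_{\ell h}$ and location $X^*_{\ell h}$, and it belongs to $\pi_j$ when $T_{\ell h}=j$. Moreover, $|\pi_j|=\zeta_j$ and $J=|\boldsymbol T|$.

## 3 Theoretical properties

For $\ell=0,\dots,g$, $t>0$ and integers $q\ge1$, put

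$$
\psi_\ell(t)=\int(1-e^{-ts})\rho_\ell(s)\,ds,\qquad \kappa_\ell(t,q)=\int s^qe^{-ts}\rho_\ell(s)\,ds .
$$

These are positive and finite by (1). Let

$$
m(dx_1,\dots,dx_q)=\int_\Theta\prod_{i=1}^q k(x_i,\tau)\,dx_i\;G_0(d\tau).
$$

For $u\in\mathbb R_+^g$, define

$$
v=\sum_{\ell=1}^g\psi_\ell(u_\ell),\qquad \rho_0^u(\gamma)=e^{-v\gamma}\rho_0(\gamma),\qquad \rho_\ell^u(s)=e^{-u_\ell s}\rho_\ell(s)\quad(\ell\ge1).
$$

Finally, $Q^u_{\gamma,\tau}$ and $\nu^u$ are defined like $Q_{\gamma,\tau}$ and $\nu$, with $\rho_0^u,\dots,\rho_g^u$ in place of $\rho_0,\dots,\rho_g$. An unrestricted product over $B$ runs over all blocks of $\pi$.

### 3.1 Marginal and posterior distributions

**Theorem 1** (CBCG, Theorem 3.2). *For every seating plan $\pi$,*

$$
\begin{aligned}
\mathbb P(\mathcal P=\pi,\boldsymbol X^*\in dx,\boldsymbol U\in du)
={}&e^{-\psi_0(v)}\prod_{\ell=1}^g\frac{u_\ell^{n_\ell-1}\,du_\ell}{\Gamma(n_\ell)}\;\prod_B\kappa_{\ell(B)}(u_{\ell(B)},|B|)\\
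&\times\prod_{j=1}^J\kappa_0(v,|\pi_j|)\,m(dx_B:B\in\pi_j).
\end{aligned}\tag{3}
$$

**Theorem 2** (CBCG, Theorem 3.3). *Given $\mathcal P=\pi$, $\boldsymbol X^*=x$ and $\boldsymbol U=u$, the vector $(\tilde\mu_1,\dots,\tilde\mu_g)$ has the joint law of*

$$
\sum_{B:\,\ell(B)=\ell}S_B\,\delta_{x_B}+\sum_{j=1}^J\tilde\mu^{(p)}_{\ell j}+\tilde\mu^{(p)}_\ell,\qquad \ell=1,\dots,g, \tag{4}
$$

*where:*

*(i) $S_B$ has density proportional to $s^{|B|}\rho^u_{\ell(B)}(s)$.*

*(ii) For each $j$, the variables $\gamma_j$ and $\tau_j$ are independent, with laws proportional to*

$$
\gamma^{|\pi_j|}\rho_0^u(\gamma)\,d\gamma\qquad\text{and}\qquad\prod_{B\in\pi_j}k(x_B,\tau)\,G_0(d\tau).
$$

*Given these variables, $\tilde\mu^{(p)}_{\ell j}\sim\mathrm{CRM}\big(\gamma_j\rho^u_\ell(s)\,ds\,k(y,\tau_j)\,dy\big)$ independently over $\ell$.*

*(iii) $(\tilde\mu_1^{(p)},\dots,\tilde\mu_g^{(p)})\sim\mathrm{HSNCP}\big((\rho_1^u,\dots,\rho_g^u),\rho_0^u,G_0,k\big)$.*

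*The variables $S_B$, the $J$ families in (ii) and the vector in (iii) are mutually independent.*

In the statement printed in CBCG, the exponent in the density of $\gamma_j$ lacks its minus sign. Their proof has $e^{-v\gamma}$, as here.

### 3.2 Prior moments and predictive distributions

The following consequences of Theorem 1 are not needed for Theorem 2.

**Corollary 3** (CBCG, Theorem 3.1). *Suppose $\rho_1=\dots=\rho_g$, and write $\psi=\psi_1$, $\kappa=\kappa_1$. If $0<m(A)<1$ and $\ell\ne\ell'$, then*

$$
\mathrm{Cor}(\tilde p_\ell(A),\tilde p_{\ell'}(A))=\frac{\mathcal I_1\{m(A,A)-m(A)^2\}}{\mathcal I_{1,2}\{m(A,A)-m(A)^2\}+\mathcal I_{1,1}\{m(A)-m(A)^2\}},
$$

*where*

$$
\begin{aligned}
\mathcal I_1&=\int_0^\infty t\,\kappa_0(t,2)\,e^{-\psi_0(t)}\,dt,\\
\mathcal I_{1,2}&=\int_0^\infty t\,\kappa(t,1)^2\,\kappa_0(\psi(t),2)\,e^{-\psi_0(\psi(t))}\,dt,\\
\mathcal I_{1,1}&=\int_0^\infty t\,\kappa(t,2)\,\kappa_0(\psi(t),1)\,e^{-\psi_0(\psi(t))}\,dt .
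\end{aligned}
$$

**Corollary 4.** *Given $\mathcal P=\pi$ and $\boldsymbol X^*=x$, let $m_j(dy)$ be the average of $k(y,\tau_j)\,dy$ over the law of $\tau_j$ in Theorem 2, and put*

$$
W_\ell(u,\cdot)=\sum_{B:\,\ell(B)=\ell}\frac{\kappa_\ell(u_\ell,|B|+1)}{\kappa_\ell(u_\ell,|B|)}\,\delta_{x_B}
+\kappa_\ell(u_\ell,1)\Bigg\{\sum_{j=1}^J\frac{\kappa_0(v,|\pi_j|+1)}{\kappa_0(v,|\pi_j|)}\,m_j+\kappa_0(v,1)\,m\Bigg\}.
$$

*Then*

$$
\mathbb P(X_{\ell,n_\ell+1}\in A\mid\mathcal P,\boldsymbol X^*)=\mathbb E\Big[\frac{U_\ell}{n_\ell}\,W_\ell(\boldsymbol U,A)\;\Big|\;\mathcal P,\boldsymbol X^*\Big].
$$

The weights in $W_\ell$ are those of Theorem 3.4 in CBCG. That theorem presents $U_\ell W_\ell/\Gamma(n_\ell)$ as a probability conditional on $\boldsymbol U$, but this measure need not have mass one: for gamma Lévy densities, its mass tends to zero with $U_\ell$. Corollary 4 is the correctly normalized identity.

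## 4 Discussion

The proof explains both exponential tilts in the posterior. The factor $e^{-u_\ell s}$ is the probability that a table receives no ticket, and $e^{-v\gamma}$ is the probability that a room receives none. The three terms of (4) are the occupied tables, the empty tables of occupied rooms, and the empty rooms.

Diffuseness of $G_0$ is never used, and that of $dx$ serves only to recover the blocks from the ties in the sample. If the whole seating plan is treated as latent, the joint law (A.3) below holds for any probability kernel in place of $k(x,\tau)\,dx$. This includes the shared-atom kernel $\delta_\tau(dx)$.

## Appendix A: Proofs

### A.1 Proof of Theorems 1 and 2

The following observation will be applied first to tables and then to rooms.

**Lemma A.1.** *Let $\Phi\sim\mathrm{PP}(\alpha)$, and let $A_0,\dots,A_r$, $r\ge0$, be disjoint measurable sets with $\lambda=\alpha(A_0^c)<\infty$. Let $F$ be the event that $\Phi$ has exactly one point $Z_i$ in each $A_i$, $i\ge1$, and that all its other points lie in $A_0$. Then*

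$$
\mathbb P\big(F,\ Z_1\in dz_1,\dots,Z_r\in dz_r,\ \Phi|_{A_0}\in d\varphi\big)=e^{-\lambda}\prod_{i=1}^r\alpha|_{A_i}(dz_i)\;\mathrm{PP}(\alpha|_{A_0})(d\varphi).
$$

*Proof.* The restrictions of $\Phi$ to $A_0,\dots,A_r$ and to $R=(A_0\cup\dots\cup A_r)^c$ are independent. The set $R$ contains no point with probability $e^{-\alpha(R)}$. For $i\ge1$ and measurable $D\subseteq A_i$, there is one point in $D$ and none in $A_i\setminus D$ with probability $\alpha(D)e^{-\alpha(A_i)}$. The exponentials multiply to $e^{-\lambda}$. ∎

**Step 1: replacing the sample by tickets.** Fix $u\in\mathbb R_+^g$ and put $a_\ell=u_\ell/n_\ell$. Define an auxiliary experiment, with law $\mathbb P_u$, as follows. Draw $\Pi$ from the prior. Then, independently for each table $(\ell,s,x)$ and each $i\le n_\ell$, place on that table a $\mathrm{Poisson}(a_\ell s)$ number of tickets bearing the name $(\ell,i)$. Let $E$ be the event that every name appears on exactly one ticket. On $E$, let $\sigma(\ell,i)$ be the table holding the ticket $(\ell,i)$.

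Given $\Pi$, let $t$ assign to each customer $(\ell,i)$ a table of group $\ell$, whose weight we call $s_{\ell i}$. In the auxiliary experiment and in the original model, respectively,

$$
\begin{aligned}
\mathbb P_u(E,\sigma=t\mid\Pi)&=\prod_\ell\Big\{a_\ell^{n_\ell}\;e^{-u_\ell M_\ell}\prod_i s_{\ell i}\Big\},\\
\mathbb P(\sigma=t,\boldsymbol U\in du\mid\Pi)&=\prod_\ell\Big\{\frac{u_\ell^{n_\ell-1}\,du_\ell}{\Gamma(n_\ell)}\;e^{-u_\ell M_\ell}\prod_i s_{\ell i}\Big\}.
\end{aligned}
$$

In the first line, each name contributes $a_\ell s_{\ell i}e^{-a_\ell M_\ell}$. In the second, the factor $M_\ell^{n_\ell}$ of the gamma density cancels the denominators of the probabilities $s_{\ell i}/M_\ell$. The ratio of the two lines depends on neither $\Pi$ nor $t$. Summing over the countably many $t$ and averaging over $\Pi$ therefore gives

$$
\mathbb P\big((\Pi,\sigma)\in\cdot\,,\ \boldsymbol U\in du\big)=\mathbb P_u\big(E,\ (\Pi,\sigma)\in\cdot\,\big)\prod_\ell\frac{u_\ell^{n_\ell-1}\,du_\ell}{\Gamma(n_\ell)\,a_\ell^{n_\ell}}. \tag{A.1}
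$$

**Step 2: the tables of one room.** Call a table *blank* if it holds no ticket. For a nonempty set $B$ of customers of one group, say that a table has *type $B$* if it holds one ticket for each member of $B$ and no others. A table $(\ell,s,x)$ is blank with probability $e^{-u_\ell s}$. If $\ell(B)=\ell$, it has type $B$ with probability $(a_\ell s)^{|B|}e^{-u_\ell s}$.

By marking, the tables of a room with given $(\gamma,\tau)$, together with their tickets, form a Poisson process. In this process:

* the blank tables have law $Q^u_{\gamma,\tau}$;
* the mean number of non-blank tables is $\gamma\sum_\ell\psi_\ell(u_\ell)=\gamma v$;
* the tables of type $B$ have mean measure $\gamma\,a_{\ell(B)}^{|B|}\,w_B(ds)\,k(x,\tau)\,dx$, where $w_B(ds)=s^{|B|}\rho^u_{\ell(B)}(s)\,ds$.

For a possibly empty set $C$ of table types, say that a room has *type $C$* if it contains exactly one table of each type $B\in C$ and all its other tables are blank. Such a room is described by $(\gamma,\tau)$, the weights and locations $(s_B,x_B)_{B\in C}$, and the family $N$ of its blank tables. By Lemma A.1, given $(\gamma,\tau)$, the law of these tables on the event that the room has type $C$ is

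$$
e^{-\gamma v}\,\gamma^{|C|}\prod_{B\in C}\Big\{a_{\ell(B)}^{|B|}\,w_B(ds_B)\,k(x_B,\tau)\,dx_B\Big\}\;Q^u_{\gamma,\tau}(dN). \tag{A.2}
$$

**Step 3: the rooms.** By marking, the rooms with their tickets also form a Poisson process. Its mean measure on rooms of type $C$, denoted by $\nu_C$, is $\rho_0(\gamma)\,d\gamma\,G_0(d\tau)$ times (A.2). In particular $\nu_\emptyset=\nu^u$, and the mean number of rooms not of type $\emptyset$ is

$$
\int(1-e^{-\gamma v})\rho_0(\gamma)\,d\gamma=\psi_0(v)<\infty .
$$

The event $E\cap\{\mathcal P=\pi\}$ says precisely that there is one room of each of the types $\pi_1,\dots,\pi_J$ and that all other rooms have type $\emptyset$. These types are distinct, because they involve disjoint sets of names. By Lemma A.1, on this event the $J$ occupied rooms and the process $\Pi_0$ of the other rooms have joint law

$$
e^{-\psi_0(v)}\;\nu_{\pi_1}\otimes\dots\otimes\nu_{\pi_J}\otimes\mathrm{PP}(\nu^u).
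$$

Insert this into (A.1). The $a_\ell$ cancel, since $\prod_Ba_{\ell(B)}^{|B|}=\prod_\ell a_\ell^{n_\ell}$. Hence, in the original model and on the event $\{\mathcal P=\pi\}$, the joint law of $\boldsymbol U$, the occupied rooms and $\Pi_0$ is

$$
\begin{aligned}
&e^{-\psi_0(v)}\prod_\ell\frac{u_\ell^{n_\ell-1}\,du_\ell}{\Gamma(n_\ell)}\;\prod_Bw_B(ds_B)\\
&\quad\times\prod_{j=1}^J\Big\{\gamma_j^{|\pi_j|}\rho_0^u(\gamma_j)\,d\gamma_j\;\cdot\;G_0(d\tau_j)\prod_{B\in\pi_j}k(x_B,\tau_j)\,dx_B\;\cdot\;Q^u_{\gamma_j,\tau_j}(dN_j)\Big\}\\
&\quad\times\mathrm{PP}(\nu^u)(d\Pi_0),
\end{aligned}\tag{A.3}
$$

where $N_j$ is the family of unoccupied tables in the $j$-th occupied room.

**Step 4: conclusion.** In (A.3), the laws of $\Pi_0$ and of each $N_j$ have mass one. The integrals over $s_B$, $\gamma_j$ and $\tau_j$ are then $\kappa_{\ell(B)}(u_{\ell(B)},|B|)$, $\kappa_0(v,|\pi_j|)$ and $m(dx_B:B\in\pi_j)$, respectively. This gives (3) and proves Theorem 1.

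The densities $\int\prod_{B\in\pi_j}k(x_B,\tau)\,G_0(d\tau)$ are positive and finite almost everywhere under (3). So (A.3) equals (3) times the probability kernel obtained by normalizing the factors in $s_B$, $\gamma_j$ and $\tau_j$, and this kernel is the conditional law given $(\pi,x,u)$. It is a product over the weights $s_B$, the triples $(\gamma_j,\tau_j,N_j)$ and $\Pi_0$, so these are conditionally independent.

Under this law, the weights $s_B$ are distributed as in (i). The pair $(\gamma_j,\tau_j)$ is distributed as in (ii), and $N_j\sim Q^u_{\gamma_j,\tau_j}$ generates the conditionally independent CRMs in (ii). By (2), $\Pi_0\sim\mathrm{PP}(\nu^u)$ generates the HSNCP in (iii). Finally, every table is either occupied, or in some $N_j$, or in a room of $\Pi_0$. Splitting the sum that defines $\tilde\mu_\ell$ accordingly gives (4) and proves Theorem 2. ∎

### A.2 Proof of Corollary 3

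Any subfamily of the groups is again an HSNCP, so Theorem 1 applies to samples of one or two customers. With one customer it gives $\mathbb E\,\tilde p_\ell(A)=m(A)$.

The moment $\mathbb E[\tilde p_\ell(A)\tilde p_{\ell'}(A)]$ is the probability that two customers, from groups $\ell$ and $\ell'$, both have locations in $A$. By (3), this probability given the seating plan is $m(A)$ if they share a table, $m(A,A)$ if they share only a room, and $m(A)^2$ otherwise. Thus, whether or not $\ell=\ell'$,

$$
\begin{aligned}
\mathrm{Cov}(\tilde p_\ell(A),\tilde p_{\ell'}(A))={}&\mathbb P(\text{same table})\,\{m(A)-m(A)^2\}\\
&+\mathbb P(\text{same room, different tables})\,\{m(A,A)-m(A)^2\}.
\end{aligned}
$$

For $\ell=\ell'$, formula (3) with $g=1$ and $n_1=2$ shows that the two probabilities are $\mathcal I_{1,1}$ and $\mathcal I_{1,2}$. For $\ell\neq\ell'$, the first is zero. By (3) with $g=2$ and $n_1=n_2=1$, the second is

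$$
\iint\kappa(u_1,1)\kappa(u_2,1)\,\kappa_0(v,2)\,e^{-\psi_0(v)}\,du_1du_2=\iint\kappa_0(t_1+t_2,2)\,e^{-\psi_0(t_1+t_2)}\,dt_1dt_2=\mathcal I_1 .
$$

Here we substituted $t_i=\psi(u_i)$, using that $\psi'=\kappa(\cdot,1)$ and that, by (1), $\psi$ is an increasing bijection of $\mathbb R_+$. Dividing the covariance by the common variance gives the result. ∎

### A.3 Proof of Corollary 4

Apply (3) to the sample enlarged by customer $(\ell,n_\ell+1)$. This customer joins a block $B$ of group $\ell$, opens a new table in an occupied room $j$, or opens a new room. In each case, (3) for the enlarged plan equals (3) for $\pi$, multiplied by $u_\ell/n_\ell$ and by the corresponding term of $W_\ell(u,\cdot)$. Sum over the cases, integrate over $u$, and divide by the marginal density of $(\mathcal P,\boldsymbol X^*)$. ∎
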